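# Unweighted Sum-of-Norms Clustering under Contractions: A Sharp Factor of √(3/2)

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the recovery guarantee of Zhu, Xu, Leng and Yan for unweighted Euclidean sum-of-norms (SON) clustering can be improved. Their guarantee and its diameter-based refinements remain valid when distances within clusters shrink and distances between clusters grow. We show that SON itself lacks this stability, and we measure the failure exactly. Contracting $n$ points can multiply the regularization needed to fuse them by $\sqrt{3n/(2n+2)}$, and never by more. Consequently, for two clusters of arbitrary sizes and dimension, every guarantee with this stability must overestimate the required centroid separation by a worst-case factor of at least $\sqrt{3/2}$. We give a guarantee, checkable by linear programming, that attains this factor, whereas the diameter condition loses a factor of 2. We also treat fixed dimension, kernels, and uniform samples from two cubes.

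## 1 Introduction

Clustering groups observations so that distances are small within a group and large between groups. One therefore expects an instance to become easier when the former decrease and the latter increase. We call such a change a *tightening*. Invariance under tightening is Kleinberg's consistency axiom [10]. The analogous property for graphs, robustness to a monotone adversary, is a well-known advantage of convex relaxations [5].

### 1.1 Sum-of-Norms Clustering and Tightening

SON [8, 11, 15] takes a data matrix $\mathbf A\in\mathbb R^{n\times p}$ and computes

$$\hat{\mathbf X}=\arg\min_{\mathbf X\in\mathbb R^{n\times p}}\|\mathbf A-\mathbf X\|_F^2+\alpha\sum_{i<j}\|\mathbf X_{i\cdot}-\mathbf X_{j\cdot}\|_2. \tag{1}$$

Its clusters are the classes of equal rows of $\hat{\mathbf X}$. It *recovers* a given partition if these classes are exactly the parts.

Zhu et al. [17] proved recovery for two clusters contained in sufficiently distant cubes. Later work [14, 16] replaced the cubes by diameters. For two clusters $\mathbf A^1,\mathbf A^2$ of sizes $n_1,n_2$, whose centroids are at distance $D$, it suffices that

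$$\max_k\frac{\operatorname{diam}(\mathbf A^k)}{n_k}\le\frac\alpha2<\frac Dn. \tag{2}$$

The hypothesis of [17] implies (2), and tightening preserves (2). So these results guarantee recovery of every tightening of the data as well. However, (2) can demand almost twice the separation that SON needs.

Our main contribution is to find the smallest worst-case loss of any condition preserved by tightening. It is exactly $\sqrt{3/2}\approx1.225$. The starting point is the observation in [17] that SON is invariant under isometries. We determine, for every $n$, what remains of this invariance when distances are allowed to decrease.

**Related Work:** Panahi et al. [14] and Sun et al. [16] treat any number of clusters. With unit weights, the condition in [16] has the left side of (2) and the right side $\min_{k\ne l}D_{kl}/(2n-n_k-n_l)$, where $D_{kl}$ are the centroid distances. Chiquet et al. [2] characterized fusion by a conic feasibility problem; see also [9]. The closest work is that of Dunlap and Mourrat [4]. They give an exact recovery criterion in terms of a conic optimization problem, and bound its value within a factor of 2 by the radius and the diameter. We show that this exact criterion is not preserved by tightening. Our passage from cuts to semimetrics follows the standard relaxation of sparsest cut [12]. In a different setting, Moitra et al. [13] showed that helpful changes can shift the threshold for community detection. To our knowledge, the effect of contractions on SON has not been quantified before. We do not consider data-dependent weights.

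**Notation:** the rows of $\mathbf A,\mathbf B,\mathbf U$ are $a_i,b_i,u_i$, the mean row of $\mathbf A$ is $\bar a$, and $d_{ij}=\|a_i-a_j\|$. All vector norms are Euclidean. For an index set $\mathbb J$, the matrix $\mathbf A_{\mathbb J}$ consists of the corresponding rows. Given a partition into $c\ge2$ clusters, $\mathbf A^k$, $n_k$ and $m_k$ are the data, size and centroid of cluster $k$, and $D=\min_{k\ne l}\|m_k-m_l\|$.

## 2 Main Result

### 2.1 Preliminaries

**Definition 1.** *Let $\mathbf B$ have $n$ rows and any number of columns. It is a **contraction** of $\mathbf A$ if $\|b_i-b_j\|\le d_{ij}$ for all $i,j$. Given a partition, it is a **tightening** of $\mathbf A$ if $\|b_i-b_j\|\le d_{ij}$ within clusters and $\|b_i-b_j\|\ge d_{ij}$ between clusters.*

**Definition 2.** *A **flow** for $\mathbf A$ is a family of vectors $q_{ij}=-q_{ji}\in\mathbb R^p$ with $a_i-\bar a=\frac1n\sum_jq_{ij}$ for all $i$. The **fusion size** $\nu(\mathbf A)$ is the minimum of $\max_{i,j}\|q_{ij}\|$ over all flows.*

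This is the quantity $\lambda_1$ of [4] for the empirical distribution of the rows. SON fuses all rows exactly when $\alpha/2\ge\nu(\mathbf A)/n$. For two clusters with $D>0$, define

$$\operatorname{margin}(\mathbf A)=\frac{D}{\max_k\, n\,\nu(\mathbf A^k)/n_k}\in(0,\infty].$$

Some $\alpha$ recovers the two clusters if and only if the margin exceeds 1 (Lemma 3 below).

**Definition 3.** *For $n\ge2$, the **cut size** $L(\mathbf A)$ and the **metric size** $\Lambda(\mathbf A)$ are given by*

$$L(\mathbf A)^2=\max_{0<|\mathbb J|<n}\frac{\sum_{i\in\mathbb J,\,j\notin\mathbb J}d_{ij}^2}{|\mathbb J|(n-|\mathbb J|)},\qquad \Lambda(\mathbf A)^2=\max_{\rho\ne0}\frac{\sum_{i<j}\rho_{ij}d_{ij}^2}{\sum_{i<j}\rho_{ij}}.$$

*Here $\rho$ ranges over semimetrics on $\{1,\dots,n\}$, that is, symmetric nonnegative arrays with zero diagonal that obey the triangle inequality. For $n=1$ both sizes are zero.*

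Both sizes are at most the diameter, and neither increases under contraction. After normalizing $\sum_{i<j}\rho_{ij}=1$, we obtain $\Lambda^2$ from a linear program with $\binom n2$ variables and $O(n^3)$ constraints.

### 2.2 Theoretical Guarantees

Set

$$\kappa_n=\sqrt{\frac{3n}{2n+2}},$$

which increases from $\kappa_2=1$ to $\sqrt{3/2}$.

**Theorem 1.** *For every $n\ge2$, the following hold.*

1. *Every $\mathbf A$ with $n$ rows satisfies $\nu(\mathbf A)\le L(\mathbf A)\le\Lambda(\mathbf A)\le\kappa_n\,\nu(\mathbf A)$.*
2. *Every contraction $\mathbf B$ of $\mathbf A$ satisfies $\nu(\mathbf B)\le\kappa_n\,\nu(\mathbf A)$.*
3. *There is $\mathbf P\in\mathbb R^{n\times(n-1)}$ with $\nu(\mathbf P)=1$ that has a contraction $\mathbf P'$ with $\nu(\mathbf P')=\kappa_n$.*

Part 3 shows that no other monotone notion of size has a better worst-case ratio. Indeed, if $f\ge\nu$ and $f$ does not increase under contraction, then $f(\mathbf P)\ge f(\mathbf P')\ge\kappa_n\nu(\mathbf P)$. For comparison, the points $a_i=2i/n$ on a line have $\nu=1$ and diameter $2-2/n$.

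We next state the consequences for recovery.

**Theorem 2.**

1. *For any number $c\ge2$ of clusters, if*

$$\max_k\frac{L(\mathbf A^k)}{n_k}\le\frac\alpha2<\frac Dn, \tag{3}$$

*then SON with parameter $\alpha$ recovers the partition from $\mathbf A$ and from every tightening of $\mathbf A$. The same holds with $\Lambda$ in place of $L$.*

2. *If $c=2$ and $\operatorname{margin}(\mathbf A)\ge\sqrt{3/2}$, then some $\alpha$ satisfies (3), even with $\Lambda$ in place of $L$.*

3. *For all $n_1\ge3$ and $n_2\ge1$, there are two clusters of these sizes in $\mathbb R^{n_1-1}$ with*

$$\operatorname{margin}(\mathbf A)^2=\kappa_{n_1}^2-(\kappa_{n_1}^2-1)\frac{n_1^2}{n^2}>1,$$

*and a tightening from which no $\alpha$ recovers them. This tightening leaves every between-cluster distance unchanged.*

The margin in Part 3 tends to $\sqrt{3/2}$ when $n_1\to\infty$ and $n_2/n_1\to\infty$. Hence no sufficient condition preserved by tightening can satisfy Part 2 with a smaller constant. Taking $n_1=3$ and $n_2=1$ shows that tightening can destroy recovery for four points in the plane.

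The extremal examples have growing dimension. To describe fixed dimension, let $K_p$ be the supremum of $\nu(\mathbf B)/\nu(\mathbf A)$ over all nonconstant data sets $\mathbf A$ in $\mathbb R^p$ and all their contractions $\mathbf B$. Let $\gamma_p$ be the mean distance between two independent uniform points on the unit sphere of $\mathbb R^p$.

**Theorem 3.** *We have $K_1=1$. For $p\ge3$,*

$$1+\frac{\gamma_{p-1}^2}{4}\le K_p^2\le1+\frac{\gamma_p^2}{4},$$

*and the lower bound also holds for $p=2$. In particular, $K_p^2=\frac32-\frac1{8p}+O(p^{-2})$.*

For example, $\gamma_2=4/\pi$ and $\gamma_3=4/3$ give $1.185<K_3<1.202$.

## 3 Kernelization

Kernel SON applies (1) to feature vectors $\phi(a_i)$. Its solution lies in their span [17], so the finite-dimensional results apply. Let $\alpha_{ij}(\mathbf A)$ be the smallest $\alpha$ at which rows $i\ne j$ of the solution coincide. These numbers describe the whole SON hierarchy.

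**Theorem 4.** *Suppose a positive semidefinite kernel $\mathfrak K$, with feature map $\phi$, satisfies*

$$\mathfrak K(a_i,a_i)+\mathfrak K(a_j,a_j)-2\mathfrak K(a_i,a_j)\le\ell^2d_{ij}^2\quad\text{for all } i,j,$$

*where $\ell>0$. Then $\alpha_{ij}(\phi(\mathbf A))\le\kappa_n\,\ell\,\alpha_{ij}(\mathbf A)$ for all $i\ne j$. For every $n\ge2$, the constant is attained by some data set and a kernel of rank one.*

For instance, the Gaussian kernel $\exp(-\|x-y\|^2/2h^2)$ satisfies the hypothesis with $\ell=1/h$. Also, the linear program for $\Lambda(\phi(\mathbf A))$ needs only the kernel matrix.

## 4 Proof

### 4.1 Preliminaries

We use the following result of Chiquet et al. [2], which is Theorem 1 of [9] written in our normalization.

**Lemma 1.** *If $\mathbb J$ is a cluster of the solution of (1), then $\nu(\mathbf A_{\mathbb J})\le|\mathbb J|\alpha/2$. Conversely, any nonempty $\mathbb J$ satisfying this inequality is contained in a cluster.*

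The next two lemmas follow from it and from duality; compare [4].

**Lemma 2.** *For $n\ge2$,*

$$\nu(\mathbf A)=\max_{\mathbf U}\frac{\sum_{i<j}\langle u_i-u_j,a_i-a_j\rangle}{\sum_{i<j}\|u_i-u_j\|}, \tag{4}$$

*where the rows of $\mathbf U$ are not all equal. Moreover, $D\le\nu(\mathbf A)\le\operatorname{diam}(\mathbf A)$ for every partition into at least two parts.*

*Proof.* The matrices with rows $\frac1n\sum_jq_{ij}$, where $q_{ij}=-q_{ji}$ and $\|q_{ij}\|\le t$, form a compact convex set. Its support function is $\frac tn\sum_{i<j}\|u_i-u_j\|$. Since

$$\sum_i\langle u_i,a_i-\bar a\rangle=\frac1n\sum_{i<j}\langle u_i-u_j,a_i-a_j\rangle,$$

we obtain (4).

If $D>0$, let $u_i$ be the centroid of the part containing $i$. The numerator in (4) then equals $\sum_{i<j}\|u_i-u_j\|^2$, so the ratio is at least $D$. Finally, $q_{ij}=a_i-a_j$ is a flow. ∎

**Lemma 3.** *SON recovers a partition if $\max_k\nu(\mathbf A^k)/n_k\le\alpha/2<D/n$. For two clusters this condition is also necessary.*

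*Proof.* By the left inequality and Lemma 1, each SON cluster $\mathbb J$ is a union of parts. If it contained two or more, then $D\le\nu(\mathbf A_{\mathbb J})\le n\alpha/2$, a contradiction.

Now suppose two clusters are recovered. Lemma 1 gives the left inequality. Inside cluster $k$, take $n/n_k$ times an optimal flow for $\mathbf A^k$. From cluster 1 to cluster 2, set $q_{ij}=m_1-m_2$. This is a flow for $\mathbf A$. If $D\le n\alpha/2$, its vectors have norm at most $n\alpha/2$, so all rows are fused, a contradiction. ∎

The *cut semimetric* of $\mathbb J$ equals 1 on pairs with exactly one index in $\mathbb J$, and 0 on other pairs. We need two classical facts [1, 3].

**Lemma 4.** *The following are nonnegative combinations of cut semimetrics: (i) $\rho_{ij}=\|u_i-u_j\|$, for any vectors $u_i$; (ii) every semimetric on at most four points.*

*Proof.* For (i), let $g$ be a standard Gaussian vector. Then

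$$\|x-y\|=\sqrt{\pi/2}\;\mathbb E\int_{\mathbb R}\big|\mathbf 1_{\langle g,x\rangle>r}-\mathbf 1_{\langle g,y\rangle>r}\big|\,dr. \tag{5}$$

For (ii), duplicate points if necessary so that there are four. Let $M$ be the largest of the three sums $\rho_{ij}+\rho_{kl}$ with $\{i,j,k,l\}=\{1,2,3,4\}$. Give the cut $ij|kl$ weight $(M-\rho_{ij}-\rho_{kl})/2$. Give the cut $\{i\}$ weight $(\sum_j\rho_{ij}-M)/2$, which is nonnegative by the triangle inequality. The weights of the four cuts separating $i$ from $j$ add up to $\rho_{ij}$. ∎

### 4.2 Proof of Theorem 1

The main task is the bound $\Lambda\le\kappa_n\nu$. When a squared distance is expanded in terms of a flow, each term involves at most four indices. On four indices, every semimetric decomposes into cuts, so only two types of cut need checking.

**Step 1:** We prove $\nu\le L\le\Lambda$. The second inequality holds because cuts are semimetrics. For the first, take $\mathbf U$ as in (4) and put $\rho_{ij}=\|u_i-u_j\|$. Lemma 4(i) gives $\sum\rho_{ij}d_{ij}^2\le L^2\sum\rho_{ij}$. By Cauchy–Schwarz,

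$$\sum_{i<j}\langle u_i-u_j,a_i-a_j\rangle\le\sum_{i<j}\rho_{ij}d_{ij}\le L\sum_{i<j}\rho_{ij}.$$

**Step 2:** We derive three local inequalities. The bound $\Lambda\le\kappa_n\nu$ is immediate if $n=2$ or $\nu=0$. So assume $n\ge3$, scale to $\nu=1$, and fix a flow with all $\|q_{ij}\|\le1$. For distinct indices define

$$v_{ij}^k=q_{ik}+q_{kj},\qquad T_{ij}^k=4\langle q_{ij},v_{ij}^k\rangle+\|v_{ij}^k\|^2,\qquad Q_{ij}^{kl}=\langle v_{ij}^k,v_{ij}^l\rangle.$$

Both $T$ and $Q$ are symmetric in $i,j$. Since $n(a_i-a_j)=2q_{ij}+\sum_{k\ne i,j}v_{ij}^k$, we have

$$n^2d_{ij}^2=4\|q_{ij}\|^2+\sum_kT_{ij}^k+\sum_{k\ne l}Q_{ij}^{kl}. \tag{6}$$

Here $k,l\notin\{i,j\}$, and the last sum is over ordered pairs. In the rest of this step, numerals stand for arbitrary distinct indices.

*One index against two.* Put $\delta_{jk}=\|q_{0j}-q_{0k}\|$. Expanding gives

$$T_{0j}^k+T_{0k}^j=5\|q_{0j}\|^2+5\|q_{0k}\|^2+2\|q_{jk}\|^2+2\langle q_{jk},q_{0k}-q_{0j}\rangle-4\delta_{jk}^2.$$

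Therefore

$$\tfrac12\big(T_{0j}^k+T_{0k}^j\big)\le6+\delta_{jk}-2\delta_{jk}^2\le\tfrac{49}8. \tag{7}$$

*One index against three.* In $Q_{01}^{23}+Q_{02}^{13}+Q_{03}^{12}$, the mixed terms $\langle q_{0k},q_{lj}\rangle$ cancel by antisymmetry. What remains is

$$\sum_{1\le j<k\le3}\langle q_{0j},q_{0k}\rangle+\tfrac12\Big(\|q_{12}\|^2+\|q_{23}\|^2+\|q_{31}\|^2-\|q_{12}+q_{23}+q_{31}\|^2\Big).$$

As $\langle q_{0j},q_{0k}\rangle\le1-\delta_{jk}^2/2$, this gives

$$Q_{01}^{23}+Q_{02}^{13}+Q_{03}^{12}\le\sum_{1\le j<k\le3}\frac{3-\delta_{jk}^2}2. \tag{8}$$

*Two indices against two.* Put $x=q_{13}-q_{24}$ and $y=q_{14}-q_{23}$. Then

$$\begin{aligned}
Q_{13}^{24}+Q_{14}^{23}+Q_{23}^{14}+Q_{24}^{13}
&=\langle q_{12},x+y\rangle+\langle q_{34},y-x\rangle+2\langle q_{13},q_{24}\rangle+2\langle q_{14},q_{23}\rangle\\
&\le\|x+y\|+\|x-y\|+4-\|x\|^2-\|y\|^2\le5.
\end{aligned} \tag{9}$$

The last inequality uses the parallelogram law and $r-r^2/2\le1/2$.

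**Step 3:** We average the local inequalities. If $n=3$, then (6) has no $Q$ terms. By (7), the mean of $9d_{ij}^2$ across any cut is at most $4+49/8=9\kappa_3^2$. Lemma 4(ii) then gives $\Lambda\le\kappa_3$.

Let $n\ge4$ and $m=n-2$. For a four-element set $\mathbb S=\{i,j,k,l\}$, put

$$F_{ij}^{\mathbb S}=4\|q_{ij}\|^2+\frac m2\big(T_{ij}^k+T_{ij}^l\big)+m(m-1)Q_{ij}^{kl}.$$

By (6), $n^2d_{ij}^2$ is the mean of $F_{ij}^{\mathbb S}$ over the $\binom m2$ sets $\mathbb S$ containing $i,j$.

Consider a cut of $\mathbb S$ into one index and three. By (7) and (8), the mean of $F^{\mathbb S}$ over its three crossing pairs is at most

$$\max_\delta\Big\{4+m(6+\delta-2\delta^2)+\frac{m(m-1)}2(3-\delta^2)\Big\}.$$

The maximum occurs at $\delta=1/(m+3)$ and equals

$$4+6m+\frac32m(m-1)+\frac m{2(m+3)}=\frac{3(m+2)^3}{2(m+3)}=n^2\kappa_n^2.$$

Now consider a cut into two indices and two. Its four crossing pairs contribute eight $T$ terms, which form four pairs of the kind in (7). By (7) and (9), the mean of $F^{\mathbb S}$ across this cut is at most

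$$4+\frac{49}8m+\frac54m(m-1)\le4+6m+\frac32m(m-1)\le n^2\kappa_n^2,$$

where we used $m\ge2$.

Lemma 4(ii) now gives, for every semimetric $\rho$ and every $\mathbb S$,

$$\sum_{\{i,j\}\subset\mathbb S}\rho_{ij}F_{ij}^{\mathbb S}\le n^2\kappa_n^2\sum_{\{i,j\}\subset\mathbb S}\rho_{ij}.$$

Summing over $\mathbb S$ and dividing by $n^2\binom m2$ proves $\Lambda\le\kappa_n$, and hence Part 1. Part 2 follows from

$$\nu(\mathbf B)\le\Lambda(\mathbf B)\le\Lambda(\mathbf A)\le\kappa_n\nu(\mathbf A).$$

**Step 4:** We construct $\mathbf P$, a pyramid over a regular simplex. In $\mathbb R^{n-1}$, let $x_1,\dots,x_{n-1}$ form a regular simplex with unit edges and centroid 0. Thus $\|x_j\|^2=(n-2)/(2n-2)$. Choose $x_0$ orthogonal to these vertices and at distance $n+1$ from each.

Set $q_{ij}=(x_i-x_j)/\|x_i-x_j\|$ for $i\ne j$, and let $\mathbf P$ have rows $a_i=\frac1n\sum_jq_{ij}$. Then $\bar a=0$ and $\nu(\mathbf P)\le1$. Explicitly,

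$$a_0=\frac{(n-1)x_0}{n(n+1)},\qquad a_j=\frac{n\,x_j}{n+1}-\frac{x_0}{n(n+1)}\quad(j\ge1).$$

The base edges have length $n/(n+1)$, and the lateral edges satisfy

$$\|a_0-a_j\|^2=\frac{\|x_0-nx_j\|^2}{(n+1)^2}=1+\frac{(n^2-1)\|x_j\|^2}{(n+1)^2}=1+\frac{n-2}{2(n+1)}=\kappa_n^2.$$

Form $\mathbf P'$ by moving every base vertex to $a_1$. This is a contraction. Its rows take two values at distance $\kappa_n$, so $\nu(\mathbf P')=\kappa_n$ by Lemma 2. Part 2 then forces $\nu(\mathbf P)=1$. ∎

### 4.3 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Let $\mathbb I_k$ index cluster $k$. Expanding squares gives

$$\|m_k-m_l\|^2=\frac1{n_kn_l}\sum_{i\in\mathbb I_k,\,j\in\mathbb I_l}d_{ij}^2-\frac1{n_k^2}\sum_{\{i,j\}\subset\mathbb I_k}d_{ij}^2-\frac1{n_l^2}\sum_{\{i,j\}\subset\mathbb I_l}d_{ij}^2. \tag{10}$$

So tightening does not decrease $D$. It does not increase $L(\mathbf A^k)$ or $\Lambda(\mathbf A^k)$, and therefore preserves (3). Part 1 follows from Lemma 3 and $\nu\le L\le\Lambda$. Part 2 follows from Theorem 1, since every $\kappa_{n_k}$ is strictly below $\sqrt{3/2}$.

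For Part 3, write $\kappa=\kappa_{n_1}>1$ and $r=n/n_1>1$. Let $\mathbf A^1$ be the pyramid of Step 4 with $n_1$ points. Let $\mathbf A^2$ consist of $n_2$ copies of a point on its axis $\mathbb Rx_0$, at distance $D$ from the origin, where

$$D^2=r^2\kappa^2-(\kappa^2-1).$$

The margin is $D/r$, as claimed.

Replace the pyramid by $\mathbf P'$. A point on the axis is equidistant from the base vertices, so no between-cluster distance changes. By (10), the new centroid distance $D'$ satisfies

$$D'^2=D^2+\frac{(n_1-1)(n_1-2)}{2(n_1+1)^2}\le D^2+\kappa^2-1=r^2\kappa^2.$$

By Lemma 3, recovery would require $D'>r\,\nu(\mathbf P')=r\kappa$. ∎

*Proof of Theorem 4.* Lemma 1 gives

$$\alpha_{ij}(\mathbf A)=\min_{\mathbb J\ni i,j}\frac{2\nu(\mathbf A_{\mathbb J})}{|\mathbb J|}.$$

Apply Theorem 1(2) to each contraction $\phi(\mathbf A_{\mathbb J})/\ell$, and use $\kappa_{|\mathbb J|}\le\kappa_n$.

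For sharpness, take $\mathbf P$ and the scalar feature $\phi(x)=\|x-a_0\|$, for which $\ell=1$. The features are $0,\kappa_n,\dots,\kappa_n$. Hence $\alpha_{01}(\phi(\mathbf P))=2\kappa_n/n$, while $\alpha_{01}(\mathbf P)\le2/n$. ∎

### 4.4 Proof of Theorem 3

Put $c_1=1/\sqrt3$, and $c_p=\gamma_p/2$ for $p\ge3$. The next inequality is known: see [7] for $p=1$, and [6] for the extremality of spheres. We include a short proof.

**Lemma 5.** *Let $p=1$ or $p\ge3$. If $Y,Y'$ are independent and uniform on a finite list of vectors in $\mathbb R^p$, then $\mathbb E\|Y-Y'\|\le2c_p(\mathbb E\|Y\|^2)^{1/2}$.*

*Proof.* For $p=1$, sort the list as $y_1\le\dots\le y_k$. Then $\mathbb E|Y-Y'|=2k^{-2}\sum_i(2i-k-1)y_i$. Apply Cauchy–Schwarz and $\sum_i(2i-k-1)^2\le k^3/3$.

For $p\ge3$, scale to $\mathbb E\|Y\|^2=1$. Let $Z,Z'$ be uniform on the unit sphere, with all variables independent. We claim that $\mathbb E\|y-Z\|$ is a concave function of $\|y\|^2$. The function $w(x)=(\|x\|^2+\epsilon^2)^{1/2}$ satisfies

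$$\Delta^2w=-(p-1)(p-3)w^{-3}-6(p-3)\epsilon^2w^{-5}-15\epsilon^4w^{-7}\le0.$$

So $H(y)=\mathbb E\,w(y-Z)$ is smooth and radial, and $G=\Delta H$ is radial and superharmonic. Hence $G$ is nonincreasing in the radius $r$, and so is

$$\frac{H'(r)}r=\int_0^1G(rt)\,t^{p-1}\,dt.$$

Thus $H$ is concave in $r^2$. Letting $\epsilon\to0$ proves the claim.

Jensen's inequality now gives $\mathbb E\|Y-Z\|\le\gamma_p$. Finally,

$$\mathbb E\|Y-Y'\|\le2\,\mathbb E\|Y-Z\|-\mathbb E\|Z-Z'\|\le\gamma_p.$$

The first inequality follows from (5): a half-space with probabilities $\pi_Y,\pi_Z$ contributes $2(\pi_Y-\pi_Z)^2\ge0$ to the difference of its two sides. ∎

**Lemma 6.** *For data in $\mathbb R^p$ with $p=1$ or $p\ge3$, we have $L^2\le(1+c_p^2)\nu^2$.*

*Proof.* Scale to $\nu=1$ and fix a flow with $\|q_{ij}\|\le1$. Take a cut $\mathbb J$ with $|\mathbb J|=tn$. Let $i$ be uniform in $\mathbb J$ and let $j$ be independent and uniform outside it. Set

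$$\bar q=\mathbb E\,q_{ij},\qquad y_i=\mathbb E_jq_{ij}-\bar q,\qquad z_j=\mathbb E_iq_{ij}-\bar q.$$

These are mutually orthogonal projections of $q_{ij}$ in $L^2$, so

$$\|\bar q\|^2+\mathbb E\|y_i\|^2+\mathbb E\|z_j\|^2\le1.$$

For any index $k$, let $h_k$ be the mean of $q_{kl}$ over all $l$ on the same side as $k$, including $l=k$. By antisymmetry, $h$ has mean zero on each side. If $i'$ is an independent copy of $i$, Lemma 5 gives

$$\mathbb E\|h_i\|^2=\tfrac12\mathbb E\langle h_i-h_{i'},q_{ii'}\rangle\le c_p\big(\mathbb E\|h_i\|^2\big)^{1/2}.$$

So $\mathbb E\|h_i\|^2\le c_p^2$, and likewise $\mathbb E\|h_j\|^2\le c_p^2$.

The flow equations give

$$a_i-a_j=\bar q+\big[th_i+(1-t)y_i\big]+\big[tz_j-(1-t)h_j\big].$$

The two brackets are independent and centered. By convexity of the squared norm,

$$\mathbb E\,d_{ij}^2\le\|\bar q\|^2+c_p^2+(1-t)\mathbb E\|y_i\|^2+t\,\mathbb E\|z_j\|^2\le1+c_p^2.\qquad∎$$

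**Step 1:** The upper bound for $p\ge3$ follows from $\nu(\mathbf B)\le L(\mathbf B)\le L(\mathbf A)$ and Lemma 6.

**Step 2:** For the lower bound, let $p\ge2$ and fix a unit vector $e$. Draw $z_1,\dots,z_{n-1}$ independently and uniformly from the unit sphere of $e^\perp$. For $j,k\ge1$, set $q_{0j}=-q_{j0}=e$ and $q_{jk}=(z_j-z_k)/\|z_j-z_k\|$, with $q_{jk}=0$ if $z_j=z_k$.

The data $a_i=\frac1n\sum_kq_{ik}$ have $\nu\le1$. Moreover, $a_0-a_j=e-h_j$, where $h_j=\frac1n\sum_{k\ge1}q_{jk}$ is orthogonal to $e$, and

$$\|h_j\|\ge\langle h_j,z_j\rangle=\frac1{2n}\sum_{k\ge1}\|z_j-z_k\|.$$

For some realization, the mean of $\|h_j\|$ is therefore at least $(n-2)\gamma_{p-1}/(2n)$.

Take the contraction $b_i=\|a_i-a_0\|$. Lemma 2, with $\{0\}$ as one of two parts, and Jensen's inequality give

$$\nu(\mathbf B)\ge\frac1{n-1}\sum_{j\ge1}\sqrt{1+\|h_j\|^2}\ge\sqrt{1+\Big(\frac{(n-2)\gamma_{p-1}}{2n}\Big)^2}.$$

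Now let $n\to\infty$.

For the expansion, write $\gamma_p=\sqrt2\,\mathbb E\sqrt{1-V}$ with $V=\langle Z,Z'\rangle$. This variable is symmetric, with $\mathbb EV^2=1/p$ and $\mathbb EV^4=O(p^{-2})$. Taylor expansion gives $\gamma_p=\sqrt2\,\big(1-\frac1{8p}+O(p^{-2})\big)$, which yields the stated formula.

**Step 3:** Let $p=1$, $\bar a=0$ and $\nu(\mathbf A)=1$. Put $g_i=(2i-n-1)/n$. The convex hull of the permutations of $g$ has support function $\frac1n\sum_{i<j}|u_i-u_j|$. By (4), it contains $(a_i)$.

For a semimetric $\rho$, sum $\rho_{ij}+\rho_{jk}-\rho_{ik}\ge0$ over $i<j<k$. This gives $\sum_{i<j}(n-2(j-i))\rho_{ij}\ge0$, that is,

$$\sum_{i<j}\rho_{ij}|g_i-g_j|\le\sum_{i<j}\rho_{ij}.$$

By relabeling and convexity, $\sum\rho_{ij}d_{ij}\le\sum\rho_{ij}$ for every $\rho$. Taking $\rho_{ij}=\|u_i-u_j\|$ in (4) shows that $\nu(\mathbf B)\le1$ for every contraction $\mathbf B$. Hence $K_1=1$. ∎

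## 5 Uniform Samples from Two Cubes

Zhu et al. [17] observed in simulations that the required separation grows linearly with the ratio of the sample sizes. For uniform samples we can compute the slope, and bound how much tightening changes it.

**Theorem 5.** *Fix $p$ and two cubes in $\mathbb R^p$, each with equal edges and diagonal length $s$, whose centers are at distance $d$. Draw $n_1$ and $n_2$ independent uniform samples from them, with $n\to\infty$ and $n_1/n\to\theta\in(0,1/2]$. Almost surely, the following hold for all large $n$.*

1. *Some $\alpha$ recovers the clusters if $d>s/(2\theta)$, and none does if $d<s/(2\theta)$.*
2. *One $\alpha$ recovers them from every tightening if $d>s/(\sqrt3\,\theta)$.*
3. *There is a tightening from which no $\alpha$ recovers them if*

$$d<\frac{s}{\theta\sqrt{3+12/(5p)}}-3s.$$

Compare the coefficients of $s/\theta$. The bound of [17] has coefficient 2, condition (2) has coefficient 1, and the true value is $1/2$. For recovery from all tightenings, $1/\sqrt3$ suffices, and it is optimal as $\theta\to0$ and $p\to\infty$.

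*Proof.* We combine the sign flow for an interval from [4] with the coordinatewise construction of [17]. Consider $k$ samples from one cube, with half-edge $\sigma=s/(2\sqrt p)$.

By the Glivenko–Cantelli theorem, the sorted entries of each column are uniformly within $o(1)$ of a translate of the grid $\sigma(2i-k-1)/k$. The grid has the flow $\sigma\operatorname{sign}(i-j)$. Adding the pairwise differences of the errors shows that each column has $\nu\le\sigma+o(1)$. Using these flows as coordinates gives $\nu\le s/2+o(1)$ for the cluster.

Some sample lies within $o(1)$ of a corner. Separating it from the rest in Lemma 2 gives $\nu\ge s/2-o(1)$. Since $D\to d$, Lemma 3 proves Part 1.

For Part 2, the squared cut size of a cluster is at most the sum of the squared cut sizes of its columns. Lemma 6 with $p=1$ therefore gives

$$L^2\le\tfrac43p\sigma^2+o(1)=s^2/3+o(1).$$

Now apply Theorem 2(1).

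For Part 3, let $W_i$ be the distance from sample $i$ of cube 1 to a fixed corner of that cube. Direct integration gives

$$\mathbb EW^2=\frac{s^2}3,\qquad \mathbb EW^4=\Big(1+\frac4{5p}\Big)(\mathbb EW^2)^2.$$

By Hölder's inequality,

$$\mathbb EW\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}=\frac s{\sqrt{3+12/(5p)}}.$$

Let $\mu_2$ be the center of cube 2 and $e$ a unit vector. Keep cluster 2, and move sample $i$ of cluster 1 to $\mu_2+(d+3s/2+W_i)e$. Distances within cluster 1 do not increase. Distances between clusters were at most $d+s$ and are now at least $d+s$. So this is a tightening.

The new centroid distance is at most $d+3s$. Separating the smallest $W_i$ from the rest in Lemma 2 shows that the new first cluster has $\nu\ge\mathbb EW-o(1)$. By Lemma 3, recovery fails for all large $n$ if $d+3s<\mathbb EW/\theta$. ∎

## 6 Conclusion

We determined the largest factor by which a contraction can raise the fusion threshold of unweighted SON: it is $\sqrt{3n/(2n+2)}$ for $n$ points. For two clusters, this makes $\sqrt{3/2}$ the best worst-case factor for recovery conditions preserved by tightening, and a linear program in the squared distances attains it. Two finer constants remain open: the exact value of $K_p$ for $p\ge2$, and the exact margin needed at a fixed ratio of cluster sizes. For two equally sized clusters, Theorem 2 places the worst case of the latter between $\sqrt{11/8}$ and $\sqrt{3/2}$.
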